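\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\ps}{\hat p}
\newcommand{\s}{\mathsf s}
\newcommand{\eps}{\varepsilon}
\newcommand{\vdn}{\mathbf d_n}
\newcommand{\pgw}{p_{\mathrm{GW}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
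\newcommand{\tv}{\mathrm{TV}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ber}{\mathrm{Ber}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\wgt}{\mathrm{wgt}}

\title[Cutoff and slowdown for random-cluster dynamics]{Cutoff and the sharp slowdown threshold for random-cluster dynamics on random graphs of unbounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Glauber dynamics of the random-cluster model, with parameters $p\in(0,1)$ and $q\ge1$, on random graphs with $m$ edges and prescribed degrees. Blanca and Gheissari proved $\Theta(m\log m)$ mixing under a high moment condition, for $p$ below the uniqueness threshold $p_u(q,\gamma)$ of a regular tree with the same average branching $\gamma$. Assuming only convergence of the degree distribution and its second moment, we prove cutoff at $\frac12m\log m$, with window $O(m)$, for all $p$ below the uniqueness threshold $\pgw$ of the limiting Galton--Watson tree. When $q>2$ and this tree is supercritical and not regular, $\pgw$ is strictly larger than $p_u(q,\gamma)$. In particular, the slowdown predicted at $p_u(q,\gamma)$ for Erd\H os--R\'enyi graphs does not occur there. We also show that the new threshold is sharp: mixing is exponentially slow for all $p$ between $\pgw$ and the percolation threshold of the free measure.
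\end{abstract}

\maketitle

\section{Introduction}

The random-cluster model is the edge representation of the ferromagnetic Potts model, and it underlies several of the best algorithms for sampling from that model. On a finite graph $G=(V,E)$, with parameters $p\in(0,1)$ and $q\ge1$, it gives a set of open edges $\omega\subseteq E$ the probability
\[
\pi_{G,p,q}(\omega)\propto p^{|\omega|}(1-p)^{|E|-|\omega|}q^{c(\omega)},
\]
where $c(\omega)$ counts the components, or clusters, of $(V,\omega)$. For integer $q$, coloring the clusters independently and uniformly produces the $q$-state Potts model at inverse temperature $\beta=-\log(1-p)$; see \cite{Grimmett}.

We consider the Glauber dynamics for this measure, known as the \emph{FK-dynamics}. Put $\ps=p/(p+q(1-p))\le p$. Step $t$ of the chain is as follows:
\begin{enumerate}
\item Draw $e_t\in E$ and $U_t\in[0,1]$ independently and uniformly.
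\item Open $e_t$ if $U_t\le\ps$, or if $U_t\le p$ and its endpoints are joined by an open path avoiding $e_t$. Otherwise close $e_t$.
\end{enumerate}
Let $\tmix(\eps)$ be the number of steps needed to come within total-variation distance $\eps$ of $\pi_{G,p,q}$ from every initial state, and let $\tmix=\tmix(1/4)$. A sequence of chains has \emph{cutoff} if the leading order of $\tmix(\eps)$ does not depend on $\eps\in(0,1)$.

On sparse random graphs of average branching $\gamma$, the known high-temperature results are stated in terms of
\begin{equation}\label{eq:pu}
p_u(q,\gamma)=\sup\{p:\gamma\phi_p(h)\le h\text{ for all }h\ge0\},\qquad
\phi_p(h)=\log\frac{(1+w)e^h+q-1}{e^h+w+q-1},
\end{equation}
where $w=p/(1-p)$. For integer $\gamma$ this is H\"aggstr\"om's uniqueness threshold for the wired $\gamma$-ary tree \cite{Haggstrom}; the form \eqref{eq:pu} appears in the proof of \cite[Fact 3.3]{BG23}. Blanca and Gheissari proved that $\tmix=\Theta(n\log n)$ for $p<p_u(q,\gamma)$, first on random regular graphs \cite{BG21}, and then on Erd\H os--R\'enyi graphs and on random graphs whose degrees have sufficiently many moments \cite{BG23}.

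More is known on random regular graphs. For $q>2$ the chain is exponentially slow between $p_u(q,\gamma)$ and
\[
p_s(q,\gamma)=\sup\{p:\ps\gamma<1\}=\min\Big\{1,\frac{q}{q+\gamma-1}\Big\},
\]
see \cite{COGG,BBC}, and it is fast again above $p_s$ \cite{BGPZlow,Li}. Below $p_u$, an optimal log-Sobolev inequality and fast mixing of the Potts and Swendsen--Wang dynamics were recently obtained in \cite{BGPZ}. On Erd\H os--R\'enyi graphs with large $\gamma$ and $q$, there are samplers at all temperatures that use well-chosen initial states \cite{GGS,CGG}. For worst-case mixing at high temperatures on irregular random graphs, the theorem of \cite{BG23} is the best result we know of. Cutoff for the FK-dynamics is known on tori for small $p$ \cite{GS}, but to our knowledge not on random graphs, even regular ones.

It was suggested in \cite{BG23} that $p_u(q,\gamma)$ also marks the slowdown on Erd\H os--R\'enyi graphs. We show that for $q>2$ the slowdown occurs at a strictly larger value, and we determine the mixing time up to an additive $O(n)$ everywhere below that value. For a rooted tree $\cT$, let $\theta_r(\cT)$ be the probability that the root is connected to depth $r$, under the random-cluster measure on the first $r$ levels with all depth-$r$ vertices wired together (that is, identified). For a Galton--Watson tree $\cT$ with offspring law $\nu$, set
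\[
\pgw(q,\nu)=\sup\big\{p:\lim_{r\to\infty}\E\,\theta_r(\cT)=0\big\}.
\]
We begin with the Erd\H os--R\'enyi case of our results.

\begin{theorem}\label{thm:er}
Fix $q\ge1$ and $\gamma>0$, let $\pgw=\pgw(q,\mathrm{Poisson}(\gamma))$, and let $\cG\sim G(n,\gamma/n)$. For fixed $p$ and $\eps\in(0,1)$, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item If $p<\pgw$, then $\tmix(\eps)=\frac\gamma4n\log n+O(n)$.
\item If $\pgw<p<p_s(q,\gamma)$, then $\tmix=e^{\Omega(n)}$.
\end{enumerate}
If $q>2$ and $\gamma>1$, then $p_u(q,\gamma)<\pgw<p_s(q,\gamma)$. Otherwise the three values coincide.
\end{theorem}

As in \cite{BG23}, a step can be implemented in amortized time $O(\log^2n)$ using \cite{HLT}. This gives a Potts sampler in the enlarged regime.

\begin{corollary}
Fix an integer $q\ge2$, $\gamma>0$ and $0<\beta<-\log(1-\pgw)$. With probability $1-o(1)$, the Potts model on $G(n,\gamma/n)$ can be sampled to total-variation error $\delta\le1/2$ in time $O(n\log^3n\log(1/\delta))$.
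\end{corollary}

\subsection{Cutoff on random graphs with general degree sequences}
Let $\cG$ be a uniformly random simple graph with degree sequence $\vdn=(d_1,\dots,d_n)$, and write $2m=\sum_vd_v$. Isolated vertices do not affect the dynamics, so we discard them; thus $n\le2m$. The \emph{effective offspring distribution} is
\[
\nu_n(j)=\frac1{2m}\sum_vd_v\mathbf 1\{d_v=j+1\},\qquad j\ge0.
\]

\begin{definition}
Let $\nu$ be a law on $\{0,1,\dots\}$ with mean $\gamma\in(0,\infty)$. We write $(\vdn)\in\cD_\nu$ if the sequences $\vdn$ are graphical, $m\to\infty$, $\nu_n\to\nu$ weakly, and the mean of $\nu_n$ tends to $\gamma$.
\end{definition}

\begin{example}
\emph{Regular graphs.} For degree $\Delta\ge3$, the law $\nu$ is the point mass at $\Delta-1$, and $\pgw(q,\nu)=p_u(q,\Delta-1)$.
\end{example}

\begin{example}
\emph{Power laws.} Independent degrees with $\P(d_v=j)\asymp j^{-\zeta}$ are covered for every $\zeta>3$, after correcting the parity of their sum. For $\zeta\le3$ the average branching is infinite, and the tree percolates at every $p>0$.
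\end{example}

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $q\ge1$, $(\vdn)\in\cD_\nu$ and $p<\pgw(q,\nu)$. For every $\eps\in(0,1)$ there is $C=C(p,q,\nu,\eps)$ such that, with probability $1-o(1)$, the FK-dynamics on $\cG$ satisfies
\[
\big|\tmix(\eps)-\tfrac12m\log m\big|\le Cm .
\]
\end{theorem}

The thresholds compare as follows.

\begin{proposition}\label{prop:thresholds}
If $\nu$ has mean $\gamma$, then $p_u(q,\gamma)\le\pgw(q,\nu)\le p_s(q,\gamma)$, with equalities if $q\le2$ or $\gamma\le1$. Suppose that $q>2$ and $\gamma>1$. Then the first inequality is strict unless $\nu$ is a point mass, and the second is strict if $\nu$ has a finite third moment.
\end{proposition}

The main theorem of \cite{BG23} gives $\tmix=\Theta(n\log n)$ when $p<p_u(q,\gamma')$, the means of $\nu_n$ have limit superior below $\gamma'$, and their $\kappa$-th moments are bounded for a large $\kappa=\kappa(p,q,\gamma')$. Under these hypotheses, with any $\kappa>1$, every subsequence has a further subsequence in some $\cD_\nu$ with $p<\pgw(q,\nu)$. Theorem~\ref{thm:main} therefore contains that theorem. It improves the range of $p$, the moment condition, and the conclusion.

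\subsection{Slowdown above the Galton--Watson threshold}
The range of $p$ in Theorem~\ref{thm:main} is sharp in the following sense.

\begin{theorem}\label{thm:slow}
Fix $q\ge1$, $(\vdn)\in\cD_\nu$ and $\pgw(q,\nu)<p<p_s(q,\gamma)$. There is $c=c(p,q,\nu)>0$ such that, with probability $1-o(1)$, the FK-dynamics on $\cG$ satisfies $\tmix\ge e^{cm}$.
\end{theorem}

This extends the slowdown known for regular graphs to general degrees. We make no claim at $p=\pgw$ or for $p\ge p_s$.

\section{Proof outline}\label{sec:outline}

We now state the intermediate results and explain how they fit together.

\medskip\noindent\textbf{Notation.}
Throughout, $(\vdn)\in\cD_\nu$, $N\sim\nu$, and $n$ is large. Constants may depend on $p,q,\nu$, and $c,C$ may change from line to line. ``Whp'' means with probability $1-o(1)$ over the graph. For $S\subseteq V$, let $\vol(S)=\sum_{v\in S}d_v$ and let $e(S)$ be the number of edges inside $S$. The ball of radius $k$ around $v$ is $B_k(v)$. For $F\subseteq E$, we write $\pi_F$ for the random-cluster measure on $(V,F)$ and $\ber_F$ for the product measure of density $\ps$ on $F$.

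Running several chains with the same variables $(e_t,U_t)$ gives the \emph{grand coupling}. It is monotone in the initial state, in $p$, and in the set of wired vertices. We write $X^1_t$ for the chain started with all edges open. It dominates every other copy and is stochastically decreasing in $t$.

\subsection{Random graphs}
The configuration model pairs the $2m$ half-edges uniformly at random. Conditioned on being simple, it has the law of $\cG$. Since $\sum_vd_v^2=O(m)$, it is simple with probability bounded away from zero \cite{Janson}. Hence whp statements transfer to $\cG$, and so do upper bounds on expectations of nonnegative variables, up to a constant factor.

We also use local convergence \cite[Theorem 4.1]{vdH}. For fixed $k$, the empirical law of the radius-$k$ neighborhoods of directed edges converges in probability to the corresponding law for two independent Galton--Watson trees with their roots joined by an edge. We need two further estimates of a standard kind.

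\begin{lemma}\label{lem:cycles}
For fixed $k$, the expected number of cycles of length at most $k$ is bounded, and whp these cycles are vertex-disjoint.
\end{lemma}

\begin{lemma}\label{lem:sparse}
For every $\eta>0$ there is $\tau>0$ such that whp every $S\subseteq V$ with $\vol(S)\le\tau m$ satisfies $e(S)\le|S|+\eta\vol(S)+o(m)$.
\end{lemma}

\subsection{Shattering of the FK-dynamics}
An update differs from an independent coin flip only if the edge would close an open cycle. We show that after $O(m)$ steps the expected number of such edges \emph{in the whole graph} is bounded. Let $Q_k(\omega)$ be the number of edges $e\in E$ whose endpoints are joined in $\omega\setminus\{e\}$ by a self-avoiding path of length at least $k$. This is an increasing function of $\omega$.

\begin{theorem}\label{thm:shatter}
If $p<\pgw(q,\nu)$, there are constants $T,C,c>0$ such that, with $t_0=2Tm$,
\[
\E\,Q_k(X^1_{t_0})\le Ce^{-ck}+C/m\qquad\text{for all }k\ge1 .
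\]
The expectation is over both the graph and the dynamics.
\end{theorem}

From \cite{BG21,BG23} we take the idea of dominating the dynamics by independent chains on small wired subgraphs. Those papers explore whole clusters, and for unbounded degrees their tail bounds use high moments. We instead condition on a single path and explore only a bounded distance from it. This requires no rate of decay on the tree and no higher moments.

\subsection{Comparison with a product chain}
Given a copy $(X_t)$ of the dynamics, let $(Y_t)_{t\ge t_0}$ start from $Y_{t_0}=X_{t_0}$ and open $e_t$ exactly when $U_t\le\ps$. Theorem~\ref{thm:shatter} implies that, away from short cycles, the two chains are likely to agree at any given time.

\begin{proposition}\label{prop:product}
Let $p<\pgw(q,\nu)$ and $\eta>0$. There are constants $K,s$ such that, with probability at least $1-\eta$, the graph $\cG$ has a set $F$ of at most $K$ edges for which
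\[
\big\|\P(X_t\in\cdot)-\P(Y_t(E\setminus F)\in\cdot)\otimes\pi_F\big\|_\tv\le\eta
\]
for all initial states and all $t\ge t_0+sm$.
\end{proposition}

Theorem~\ref{thm:main} then follows from the classical cutoff for product chains. Proving cutoff for spin systems by reduction to a product chain goes back to \cite{LS}. In the random-cluster setting, the algorithm of \cite{BGG} treats short cycles separately and percolates the other edges, and the lower bounds in \cite{BG21,BG23} compare a small set of edges with a product chain.

\subsection{Metastability}
For a set $\cA$ of configurations, let $\partial\cA$ consist of its members that differ in one edge from a non-member. We call a nonempty $\cA$ a \emph{$c$-trap} for $\pi$ if $\pi(\partial\cA)\le e^{-cm}\pi(\cA)$.

\begin{proposition}\label{prop:traps}
If $\pgw(q,\nu)<p<p_s(q,\gamma)$, there are $p_0<p$ and $c>0$ for which the following holds whp. There are a decreasing event $\cA^-$ that is a $c$-trap for $\pi_{\cG,p,q}$, and an event $\cA^+$ disjoint from $\cA^-$ that is a $c$-trap for $\pi_{\cG,p_0,q}$.
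\end{proposition}

The main work is to construct $\cA^+$. We choose $p_0$ so that the wired solution of the tree recursion is stable. We then show that the Bethe free energy has a barrier below this solution, and transfer the barrier to the true measure.

\subsection{Organization}
Section~\ref{sec:trees} treats the tree recursion, and Section~\ref{sec:rg} proves Lemmas~\ref{lem:cycles} and~\ref{lem:sparse}. Theorem~\ref{thm:shatter} is proved in Section~\ref{sec:shatter} and Theorem~\ref{thm:main} in Section~\ref{sec:main}. Section~\ref{sec:slow}, which is independent of those two sections, proves Theorem~\ref{thm:slow}.

\section{Uniqueness and stability on Galton--Watson trees}\label{sec:trees}

Write $\phi=\phi_p$. Then $\phi(0)=0$, and $\partial_p\phi(h)>0$ for $h>0$. Also
\[
\phi'(h)=\frac{w(w+q)e^h}{((1+w)e^h+q-1)(e^h+w+q-1)}\in(0,1),\qquad\phi'(0)=\ps .
\]
For $q\le2$, the function $\phi$ is concave on $[0,\infty)$. For $q>2$, we have $1/\phi'(h)=c+c'\cosh(h-h_0)$ with $c,c'>0$ and $h_0=\frac12\log\frac{(q-1)(w+q-1)}{1+w}>0$. In that case $\phi$ is bounded on $\mathbb R$, strictly convex below $h_0$ and strictly concave above it, and
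\begin{equation}\label{eq:phi}
\sup\phi'<1,\qquad|(\log\phi')'|\le1 .
\end{equation}

The tree recursion \cite[Fact 3.2]{BG23} states that $\theta_r(\cT)=(e^{H_r}-1)/(e^{H_r}+q-1)$, where $H_0=\infty$ and $H_{r+1}(\cT)=\sum_i\phi(H_r(\cT_i))$. The sum is over the subtrees $\cT_i$ of the children of the root. The sequence $H_r$ decreases to a limit $H$ with $0\le H\le H_1\le CN$, and
\begin{equation}\label{eq:rde}
H=\sum_{i=1}^N\phi(H^{(i)}),\qquad\E H=\gamma\,\E\phi(H),
\end{equation}
where the $H^{(i)}$ are independent copies of $H$. Since $H$ increases with $p$, it vanishes almost surely for $p<\pgw$ and is positive with positive probability for $p>\pgw$.

\subsection{Comparing the thresholds}

\begin{proof}[Proof of Proposition~\ref{prop:thresholds}]
If $p<p_u(q,\gamma)$, then $\gamma\phi(h)<h$ for $h>0$, so \eqref{eq:rde} forces $H=0$. If $p>p_s$, the wired measure dominates supercritical percolation of density $\ps$, so $\E\theta_r\not\to0$. This proves the weak inequalities. If $\gamma\le1$, then $p_u=1$ because $\phi'<1$. If $q\le2$, then $p_u=p_s$ by concavity. From now on $q>2$ and $\gamma>1$.

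\emph{The first inequality.} Suppose $\nu$ is not a point mass, and fix $j>\gamma$ with $\nu(j)>0$. The function $f_p(h)=\gamma\phi_p(h)/h$ is jointly continuous on $(0,1)\times[0,\infty]$. Since $\phi$ is bounded, first convex and then concave, $f_{p_u}$ has a unique maximizer $h_*\in(0,\infty)$. By \eqref{eq:pu} the maximum is $1$, so $\phi_{p_u}(h_*)=h_*/\gamma$. We may therefore choose $\tau>0$ and $I=[h_*-\tau,h_*+\tau]$ so that, for $p$ near $p_u$, the intervals $\phi_p(I)+[0,\tau]$ and $j\phi_p(I)$ both avoid $I\cup[0,\tau]$.

Suppose that $H\not\equiv0$ along a sequence $p\downarrow p_u$, and put $\alpha=\P(H\in I)$. We have $f_p\le1+o(1)$ on $I$ and $f_p\le1-c$ off $I$. Since $\E[H(f_p(H)-1)]=0$, it follows that $\alpha>0$ and
\begin{equation}\label{eq:offI}
\E[H;H\notin I]=o(\alpha).
\end{equation}
If $\alpha\to0$ along a subsequence, then $\E\phi(H)=O(\alpha)\to0$. With probability at least $\nu(j)\alpha/2$, we then have $N=j$, $H^{(1)}\in I$ and $\sum_{i\ge2}\phi(H^{(i)})\le\tau$. If instead $\alpha$ stays bounded below, then with probability $\nu(j)\alpha^j\ge c\alpha$ we have $N=j$ and all $H^{(i)}\in I$. Each of these events implies $H\notin I\cup[0,\tau]$, contradicting \eqref{eq:offI}.

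\emph{The second inequality.} Suppose $\E N^3<\infty$. Fix $\lambda>1/\gamma$ with $\gamma\lambda^3<1$, and let $\tilde\phi(h)=\min\{\phi(h),\lambda h\}$. Since $\phi''(0)>0$, there are $c,C>0$ such that $\tilde\phi(h)\ge\ps h+ch^2-Ch^3$ for all $h\ge0$ and all $p$ near $p_s$.

Let $Z\ge0$ satisfy $\E Z=\eps$ and $\E Z^3\le A\eps^3$. If $\eps$ is small in terms of $A$ and $\ps\gamma\ge1-c\eps/2$, then $\gamma\E\tilde\phi(Z)\ge\eps$. Hence for some $u\le1$ the variable $Z'=u\sum_{i\le N}\tilde\phi(Z^{(i)})$ has mean $\eps$. Expanding the cube gives
\[
\E (Z')^3\le(\gamma\lambda^3A+C'A^{2/3}+C')\eps^3\le A\eps^3,
\]
provided $A$ was chosen large. Starting from $Z\equiv\eps$, induction shows that every $H_r$ dominates a variable of mean $\eps$. Thus $\E H\ge\eps$ for some $p<p_s$.
\end{proof}

\subsection{Stability of the wired solution}
The next lemma is used only in Section~\ref{sec:slow}. Let $q>2$. For $b\ge0$ and a law $\mu$ on $[\phi(-\infty),\phi(\infty)]$, let $\Psi_b\mu$ be the law of
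\[
\phi\Big(\sum_{i=1}^N\xi_i-b(N+1)\Big),\qquad\xi_i\text{ i.i.d.\ with law }\mu .
\]
The laws $\Psi_b^r\delta_{\phi(\infty)}$ decrease stochastically to the largest fixed point $\mu^b$ of $\Psi_b$. In particular, $\mu^0$ is the law of $\phi(H)$. Let $d_W$ be the $L^1$ Wasserstein distance.

\begin{lemma}\label{lem:stable}
For Lebesgue-almost every $p>\pgw(q,\nu)$ there are $b_0,C>0$ such that $d_W(\mu^b,\mu^{b'})\le C|b-b'|$ for all $b,b'\in[0,b_0]$.
\end{lemma}

\begin{proof}
Realize $\Psi_b^k\mu$ by placing i.i.d.\ inputs of law $\mu$ at depth $k$ of the tree and running the recursion up to the root. Write $h_u$ for the argument of $\phi$ at a vertex $u$. The derivative of the output with respect to the input at $v$ is $\Pi_v=\prod_u\phi'(h_u)$, the product being over the proper ancestors of $v$. Let $\Pi_v^*$ be the supremum of $\Pi_v$ over all values of that one input. By \eqref{eq:phi}, a change of the input has a geometrically decaying effect along the path to the root, and so $\Pi_v^*\le C_0\Pi_v$ with $C_0$ independent of $k$. Define
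\[
\Lambda_k(\mu,b)=\E\sum_{|v|=k}\Pi^*_v .
\]
By dominated convergence, $\Lambda_k$ is continuous in $(\mu,b)$.

The function $a(p)=\E\phi_p(H)$ is monotone, so it is differentiable almost everywhere. Let $p>\pgw$ be a point of differentiability. For $p'>p$, the value $a(p')$ is at least the mean output obtained by running $j$ levels of the recursion with parameters $p'$ and $b=0$ from inputs of law $\mu^0$. Fatou's lemma gives
\[
a'(p)\ge\sum_{k<j}\E\sum_{|v|=k}\Pi_v\,\partial_p\phi(h_v)\ge C_0^{-1}\,\E[\partial_p\phi(H)]\sum_{k<j}\Lambda_k(\mu^0,0).
\]
The second step uses that $\Pi_v^*$ does not depend on the subtree of $v$. Since $\E\partial_p\phi(H)>0$, we can fix $k\ge1$ with $\Lambda_k(\mu^0,0)<1/2$. Choose $\tau>0$ so that $\Lambda_k(\mu,b)\le1/2$ whenever $d_W(\mu,\mu^0)\le3\tau$ and $b\le\tau$.

Let $\mu,\mu'$ be within $\tau$ of $\mu^0$. Couple each input optimally and interpolate linearly. The intermediate laws are within $3\tau$ of $\mu^0$, and $\Pi_v^*$ is independent of the pair of inputs at $v$. Therefore
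\[
d_W(\Psi_b^k\mu,\Psi_{b'}^k\mu')\le\tfrac12d_W(\mu,\mu')+C_k|b-b'|\qquad(b,b'\le\tau),
\]
where the last term uses $\phi'\le1$ and $\gamma<\infty$. For $b\le b_0:=\min\{\tau,\tau/(2C_k)\}$, the iterates $\Psi_b^{jk}\mu^0$ thus stay within $\tau$ of $\mu^0$. They lie between $\mu^b$ and $\Psi_b^{jk}\delta_{\phi(\infty)}$, so they converge to $\mu^b$. Applying the last display to $\mu^b$ and $\mu^{b'}$ finishes the proof.
\end{proof}

\section{Random-graph estimates}\label{sec:rg}

We work in the configuration model. The definition of $\cD_\nu$ gives $\max_vd_v=O(\sqrt m)$ and, for each fixed $M\ge0$,
\begin{equation}\label{eq:ui}
\sum_{v:d_v>M}\frac{d_v(d_v-1)}{2m}\longrightarrow\eps_M:=\sum_{j\ge M}j\nu(j).
\end{equation}
Here $\eps_0=\gamma$, and $\eps_M\to0$ as $M\to\infty$. Any $k=O(\log m)$ prescribed disjoint pairs of half-edges are all present with probability $(1+o(1))(2m)^{-k}$.

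\begin{proof}[Proof of Lemma~\ref{lem:cycles}]
A cycle can enter and leave $v$ in $d_v(d_v-1)$ ways. By \eqref{eq:ui}, the expected number of $j$-cycles is at most $\gamma^j+o(1)$, and the expected number that meet a vertex of degree above $M$ is at most $\eps_M\gamma^{j-1}+o(1)$. Two intersecting cycles of length at most $k$ form a subgraph of bounded size with more edges than vertices. The expected number of such subgraphs on vertices of degree at most $M$ is $O_{M,k}(1/m)$. Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $u\le\tau\le1/2$ and $\vol(S)\le um$. Match the half-edges of $S$ one at a time. There are at most $um$ steps, and each lands in $S$ with conditional probability at most $u$. Hence $\P(e(S)\ge j)\le2^{um}u^j$. The probability that some such $S$ has $e(S)\ge|S|+\eta um/2$ is at most
\[
(1+u)^n\,2^{um}u^{\eta um/2}\le(2e^2u^{\eta/2})^{um},
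\]
which is $o(1)$ if $\tau$ is small. Apply this with $u=2^{-i}\tau$ for $0\le i\le i_n$, where $i_n\to\infty$ slowly.
\end{proof}

\section{The FK-dynamics quickly destroys long cycles}\label{sec:shatter}

In this section we prove Theorem~\ref{thm:shatter}. We use the configuration model and the continuous-time chain $\tilde X$, started with all edges open, in which each edge is updated at rate one. Since $p<\pgw\le p_s$, we can fix $\bar\gamma$ with $\max\{\gamma,1\}<\bar\gamma<1/\ps$. Choose, in this order:
\begin{enumerate}
\item an integer $\ell\ge2$ such that $\alpha:=3q\ps^{\ell}$ satisfies $3\alpha\bar\gamma^\ell\le1/2$;
\item an integer $M\ge2$ such that $\ell\eps_M<\alpha$;
\item a depth $r\ge1$ and a finite family $\cF$ of rooted trees of height at most $r$, each with $\theta_r\le\ps^\ell/(\ell M)$, such that the Galton--Watson tree cut at depth $r$ lies in $\cF$ with probability at least $1-\alpha^2/(2\ell M)$.
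\end{enumerate}
The last choice is possible because $\E\theta_r\to0$.

\subsection{The dynamics on a comb}
A \emph{comb} consists of a path $u_0,\dots,u_\ell$, called its \emph{spine}, with at most $M-2$ trees from $\cF$ attached to each inner vertex by edges to their roots. We wire together $u_0$, $u_\ell$ and all depth-$r$ vertices of these trees.

\begin{lemma}\label{lem:comb}
There is an integer $T$ such that, for the continuous-time dynamics on any wired comb, the whole spine is open at time $T$ with probability at most $\alpha$.
\end{lemma}

\begin{proof}
Consider first the stationary measure. Given the configuration outside one attached tree, the law on that tree is its wired measure, possibly with the root also wired to depth $r$. This extra wiring changes probabilities by at most a factor $q$. So the probability that some attached tree contains an open path from its root to depth $r$ is at most $\ell M\cdot q\ps^\ell/(\ell M)=q\ps^\ell$.

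Given any configuration off the spine with no such path, the spine has the random-cluster law of an $\ell$-cycle. It is then fully open with probability $q\ps^\ell/(1+(q-1)\ps^\ell)\le q\ps^\ell$. The stationary probability is thus at most $2\alpha/3$. There are finitely many combs, so one $T$ works for all of them.
\end{proof}

\subsection{Revealing the graph along a path}
A \emph{path template} of length $k$ consists of distinct vertices $v_0,\dots,v_k$ and $k$ disjoint pairs of half-edges joining them in order. A \emph{cycle template} has one more pair, joining $v_k$ to $v_0$. In both cases, divide the first $\ell\lfloor k/\ell\rfloor$ edges of the path into consecutive blocks of $\ell$ edges. A block is \emph{light} if its $\ell-1$ inner vertices have degree at most $M$. Put $k_*=\lceil3\ell\log_2m\rceil$.

\begin{lemma}\label{lem:path}
Consider a template of length $k\le k_*$ with $j$ light blocks. Conditionally on its presence in the graph, its $k$ path edges are all open in $\tilde X_T$ with probability at most $(2\alpha)^j$.
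\end{lemma}

\begin{proof}
The remaining half-edges are matched uniformly. Declare the template vertices \emph{seen}, and process the light blocks in order. Skip a block if a half-edge outside the template at one of its inner vertices has already been matched. Otherwise match each such half-edge, and explore breadth-first to depth $r$ from the vertex reached, marking vertices as seen. Abort the block as soon as a half-edge is matched to a previously seen vertex, or an explored tree can no longer belong to $\cF$. If neither happens, the block \emph{succeeds}, and we have revealed a comb with that block as its spine.

Each block reveals boundedly many edges. The seen vertices therefore always have volume $O(\sqrt m\log m)=o(m)$. Uniformly in the past, the next partner lies on a new vertex of degree $i+1$ with probability $\nu(i)+o(1)$. By the choice of $\cF$, each explored block aborts with conditional probability at most $\alpha^2$. If $A$ is the number of aborted blocks, it follows that $\E\alpha^{-2A}\le2^j$.

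Only the last edge revealed by an aborted block can cause a later block to be skipped, and it affects at most one. So at least $j-2A$ blocks succeed. Their combs are edge-disjoint, and each unwired vertex of a comb has all of its edges in that comb. Now fix the whole graph. On each comb, $\tilde X$ is dominated by the wired chain driven by the same updates, and these chains are independent. By Lemma~\ref{lem:comb}, the path is open with probability at most $\alpha^{j-2A}$. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shatter}]
Sum the bound of Lemma~\ref{lem:path} over the cycle templates of length $k\le k_*$, weighted by their probability of being present. After dropping the requirement that the vertices be distinct, the sum factorizes, with weight $d_v(d_v-1)/(2m)$ for each vertex $v$. By \eqref{eq:ui}, the inner vertices of a block contribute at most
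\[
\bar\gamma^{\ell-1}(2\alpha+\ell\eps_M+o(1))\le3\alpha\bar\gamma^{\ell-1},
\]
and every other vertex contributes at most $\bar\gamma$. The expected number of present cycle templates with an open path is therefore at most
\[
2\bar\gamma^{k+1}(3\alpha)^{\lfloor k/\ell\rfloor}\le C2^{-k/\ell}.
\]
For path templates there is one pair fewer, and an endpoint $v$ offers $d_v$ choices, so the bound is $Cm2^{-k/\ell}$. In particular, $\tilde X_T$ contains a path of length $k_*$ with probability $O(m^{-2})$. Since $Q_k\le m$,
\[
\E Q_k(\tilde X_T)\le\sum_{i\ge k}C2^{-i/\ell}+C/m .
\]
Finally, $\tilde X_T$ is $X^1$ evaluated at an independent Poisson time of mean $Tm$. That time is at most $t_0=2Tm$ with probability at least $1/2$. By monotonicity, $\E Q_k(X^1_{t_0})\le2\E Q_k(\tilde X_T)$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\subsection{Reduction to the product chain}

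\begin{proof}[Proof of Proposition~\ref{prop:product}]
Put $\bar Q_k=\E[Q_k(X^1_{t_0})\mid\cG]$. By monotonicity, $\E[Q_k(X_i)\mid\cG]\le\bar Q_k$ for every initial state and every $i\ge t_0$.

By Theorem~\ref{thm:shatter} and Markov's inequality, we can choose $k$ so that $\bar Q_k\le\eta/3$ with probability at least $1-\eta/4$. Let $F$ be the union of the cycles of length at most $k$. By Lemma~\ref{lem:cycles}, we can choose $K$ so that $|F|\le K$ with probability at least $1-\eta/4$.

If $|F|\le K$, then in $m$ steps there is probability at least $c(K)>0$ that every edge of $F$ is updated exactly once, with $U_i\le\ps$. This event makes all copies of the FK-dynamics on $(V,F)$ coalesce. Choose $s$ with $(1-c(K))^s\le\eta/3$. Then choose $k'\ge k$ so that $s\bar Q_{k'}\le\eta/3$ with probability at least $1-\eta/4$. Fix a graph satisfying these three bounds, in which the cycles of length at most $k'$ are disjoint. Such graphs have probability at least $1-\eta$.

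\emph{Edges outside $F$.} Suppose $X_t(e)\ne Y_t(e)$ for some $e\notin F$. Then the last update of $e$ occurred at a step $i\in(t_0,t]$, and its endpoints were joined in $X_{i-1}\setminus\{e\}$. The joining path has length at least $k$. The updates from step $i$ on are independent of $X_{i-1}$, so
\[
\P\big(X_t(E\setminus F)\ne Y_t(E\setminus F)\big)\le\sum_{i=t_0+1}^t\frac{\bar Q_k}{m}\Big(1-\frac1m\Big)^{t-i}\le\frac\eta3 .
\]

\emph{Edges in $F$.} Start a chain $Z$ on $(V,F)$ at time $t-sm$ from an independent sample of $\pi_F$, and drive it with the updates that fall in $F$. Each single-edge update preserves $\pi_F$. Hence $Z_t\sim\pi_F$ even conditionally on all the $e_i$ and on all the $U_i$ that $Z$ does not use. In particular, $Z_t$ is independent of $Y_t(E\setminus F)$.

During these $sm$ steps, $X(F)$ follows the same rule as $Z$ unless an updated edge $e\in F$ has its endpoints joined by an open path not contained in $F$. That path and $e$ form a cycle meeting another cycle of length at most $k$, so the path has length at least $k'$. This happens with probability at most $s\bar Q_{k'}\le\eta/3$. Adding the probability of no coalescence gives $\P(X_t(F)\ne Z_t)\le2\eta/3$. Thus $X_t=(Y_t(E\setminus F),Z_t)$ with probability at least $1-\eta$.
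\end{proof}

\subsection{Upper and lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta<\min\{\eps,1-\eps\}/4$, and fix a graph as in Proposition~\ref{prop:product}. Letting $t\to\infty$ there gives
\begin{equation}\label{eq:stationary}
\|\pi_\cG-\ber_{E\setminus F}\otimes\pi_F\|_\tv\le\eta .
\end{equation}

For the upper bound, let $P$ be the transition matrix of the product chain, and put $a=1/(\ps(1-\ps))$. The functions $\prod_{e\in S}\sqrt a\,(\omega(e)-\ps)$, for $S\subseteq E$, form an orthonormal eigenbasis with eigenvalues $1-|S|/m$. So, for every initial state $x$,
\[
4\|P^u(x,\cdot)-\ber_E\|_\tv^2\le\sum_{S\ne\emptyset}a^{|S|}e^{-2u|S|/m}\le\exp(ame^{-2u/m})-1 .
\]
The right side is at most $\eps^2$ once $u\ge\frac12m\log m+Cm$ for a suitable $C=C(\ps,\eps)$. For large $n$ this exceeds $sm$. By Proposition~\ref{prop:product} and \eqref{eq:stationary}, the distance to stationarity at time $t_0+u$ is at most $2\eta+\eps/2\le\eps$.

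For the lower bound, take $t=\lfloor\frac12m\log m-Cm\rfloor$. The chain $X^1$ dominates the product chain started from the all-open state at time $0$. At time $t$, the number of open edges in that product chain has mean $\ps m+(1-\ps+o(1))e^C\sqrt m$. Its variance is at most $m$, because the edge states are negatively correlated. Put $\lambda=(1-\ps)e^C/2$. By Chebyshev's inequality, the event $\{|\omega|\ge\ps m+\lambda\sqrt m\}$ has probability at least $1-\lambda^{-2}-o(1)$ for $X^1_t$. By \eqref{eq:stationary}, its $\pi_\cG$-probability is at most $\eta+\lambda^{-2}+o(1)$. For large $C=C(\ps,\eps)$ the difference exceeds $\eps$.

Neither $C$ nor $T$ depends on $\eta$. Since $\eta$ is arbitrarily small, both bounds hold whp.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:er}, given Theorem~\ref{thm:slow}]
Conditionally on its degrees, $G(n,\gamma/n)$ is uniform. Its law $\nu_n$ converges in probability to $\mathrm{Poisson}(\gamma)$, together with its mean. So every subsequence has a further subsequence along which the degrees almost surely belong to $\cD_{\mathrm{Poisson}(\gamma)}$. Also $m=\gamma n/2+O(n^{2/3})$ whp. Apply Theorems~\ref{thm:main} and~\ref{thm:slow} and Proposition~\ref{prop:thresholds}.
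\end{proof}

\section{Metastable phases slow down the FK-dynamics}\label{sec:slow}

\begin{proof}[Proof of Theorem~\ref{thm:slow}, given Proposition~\ref{prop:traps}]
Let $\cA$ be a $c$-trap. A chain started from $\pi(\cdot\mid\cA)$ has law at most $\pi/\pi(\cA)$ at all times, so it leaves $\cA$ within $t$ steps with probability at most $te^{-cm}$. Take $t=\lfloor e^{cm/2}\rfloor$. For one initial law, the dynamics at $p$ is in $\cA^-$ at time $t$ with probability $1-o(1)$. For another, the dynamics at $p_0$ is outside $\cA^-$ with probability $1-o(1)$. Since $\cA^-$ is decreasing, the latter also holds for the dynamics at $p$. Hence $\tmix>t$.
\end{proof}

It remains to prove Proposition~\ref{prop:traps}. By Proposition~\ref{prop:thresholds}, we have $q>2$. We may assume that
\begin{equation}\label{eq:maxdeg}
\max_vd_v\le\log\log\log m .
\end{equation}
Indeed, split each vertex of larger degree into leaves, keeping the same matching of half-edges. The new degrees still belong to $\cD_\nu$. Only $o(m)$ half-edges are affected, so $c(\omega)$ changes by $o(m)$ uniformly in $\omega$. A $c$-trap for the new graph is thus a $(c/2)$-trap for the old one. First moments below are computed in the configuration model; elsewhere the graph may be taken to be simple.

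Fix $p_0\in(\pgw,p)$ at which Lemma~\ref{lem:stable} holds. \emph{Until the construction of $\cA^-$, all quantities are taken at $p_0$.}

\subsection{A two-spin model and its Bethe functional}
We use the two-spin approximation of Bencs, Borb\'enyi and Csikv\'ari \cite{BBC}, which was studied for general degrees in \cite{CH}. Let $\rho(1)=1/q$ and $\rho(0)=1-1/q$. For $\sigma\in\{0,1\}^V$, put
\[
W(\sigma)=\prod_v\rho(\sigma_v)\prod_{uv\in E}\psi(\sigma_u,\sigma_v),\qquad\psi(z,z')=1+\ps\,\frac{(qz-1)(qz'-1)}{q-1}.
\]
We regard $\psi$ as a function on $[0,1]^2$, and identify $z\in[0,1]$ with the Bernoulli law of mean $z$. With $\s(h)=e^h/(e^h+q-1)$, a direct computation gives $e^{\phi(h)}=\psi(1,\s(h))/\psi(0,\s(h))$. So $\phi$ is also the tree recursion of this spin model. Writing $D$ for relative entropy, define
\[
J(z,z')=\max_{\mu}\{\E_\mu\log\psi-D(\mu\,\|\,z\otimes z')\},
\]
where the maximum is over couplings $\mu$ of $z$ and $z'$. This function is continuous on $[0,1]^2$.

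For $h,h'\in\mathbb R$, let
\begin{equation}\label{eq:pair}
a=\s(h+\phi(h')),\quad a'=\s(h'+\phi(h)),\quad
\chi_{h,h'}(z,z')=\frac{\psi(z,\s(h'))\,\psi(\s(h),z')}{\psi(\s(h),\s(h'))}.
\end{equation}
By \eqref{eq:phi}, the map $(h,h')\mapsto(\s^{-1}(a),\s^{-1}(a'))$ is a bi-Lipschitz bijection of $\mathbb R^2$, and $h'$ increases with $a'$ when $a$ is fixed. Let $T_{h,h'}$ be the affine function that agrees with $\log\chi_{h,h'}$ on $\{0,1\}^2$. Its gradient is $(\phi(h'),\phi(h))$.

\begin{lemma}\label{lem:J}
The function $T_{h,h'}$ is the tangent plane to $J$ at $(a,a')$, and
\begin{equation}\label{eq:Jbound}
(J-T_{h,h'})(z,z')\le\min\{C|z-a||z'-a'|,\ D(z\|a),\ D(z'\|a')\}.
\end{equation}
In particular, $J$ is Lipschitz and supermodular.
\end{lemma}

\begin{proof}
The law $\mu_*\propto\psi\cdot(\s(h)\otimes\s(h'))$ has marginals $a,a'$. Its density with respect to $a\otimes a'$ is $\kappa=\psi/\chi_{h,h'}$, which is uniformly bounded. Therefore
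\[
(J-T_{h,h'})(z,z')=\max_\mu\{\E_\mu\log\kappa-D(\mu\|z\otimes z')\}=D(z\|a)+D(z'\|a')-\min_\mu D(\mu\|\mu_*).
\]
The last expression vanishes to second order at $(a,a')$, which gives tangency. It also gives the two entropy bounds, since $D(\mu\|\mu_*)$ is at least the relative entropy of either marginal. The middle expression is at most $\log\E_{z\otimes z'}\kappa$. This expectation is affine in each variable and equals $1$ if $z=a$ or $z'=a'$. So it is $1+O(|z-a||z'-a'|)$. Finally, $\partial_1J(a,a')=\phi(h')$ is bounded and increases with $a'$.
\end{proof}

For $b\in[0,b_0]$, define messages on directed edges by $h^{b,0}_{u\to v}=\infty$ and
\[
h^{b,j+1}_{u\to v}=\sum_{u'\sim u,\,u'\ne v}\phi(h^{b,j}_{u'\to u})-bd_u,\qquad\text{and let}\qquad x_v^{b,j}=\s\Big(\sum_{u\sim v}\phi(h^{b,j}_{u\to v})-bd_v\Big).
\]
Both quantities decrease in $j$ and in $b$. For a large constant $r$, write $x^+=x^{0,r}$. Let $\chi_{uv}$ and $T_{uv}$ be the functions above for $(h,h')=(h^{0,r}_{u\to v},h^{0,r}_{v\to u})$.

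For $F\subseteq E$, let $W_F$ be obtained from $W$ by replacing $\psi$ with $\chi_{uv}$ on every edge $uv\notin F$. Such an edge acts only as a field $\phi(h^{0,r}_{u\to v})$ at $v$ and a field $\phi(h^{0,r}_{v\to u})$ at $u$. The Bethe functional of $W_F$ is
\[
\cB_F(x)=-\sum_vD(x_v\|1/q)+\sum_{uv\in F}J(x_u,x_v)+\sum_{uv\notin F}T_{uv}(x_u,x_v),\qquad x\in[0,1]^V .
\]
By Lemma~\ref{lem:J} it is supermodular, a known property of attractive models \cite{WJ}. Note that $W_E=W$, while $W_\emptyset$ is $e^{B}$ times the product measure with means $x^+$, where $B:=\cB_\emptyset(x^+)$.

We use the norm and the one-sided distance
\[
\|x\|=\frac1{2m}\sum_vd_v|x_v|,\qquad\Phi(x)=\|(x^+-x)_+\| .
\]
Let $n\to\infty$ and then $r\to\infty$. By local convergence, $\|x^{b,r}\|$ tends to $\E\,\s(\sum_{i\le N+1}(\xi_i-b))$, where the $\xi_i$ are i.i.d.\ with law $\mu^b$. Using monotonicity and Lemma~\ref{lem:stable}, we obtain constants $\vartheta,C_1>0$ for which each of the following holds whp.
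\begin{enumerate}
\item[(L1)] For any fixed $r$, $\|x^+\|\ge1/q+\vartheta$.
\item[(L2)] For fixed $b,b'\in[0,b_0]$ and large $r$, $\|x^{b,r}-x^{b',r}\|\le C_1|b-b'|$.
\item[(L3)] Given $\eps>0$, there are $k,M$ such that $\|x^{0,k}-x^+\|\le\eps$ for any fixed $r\ge k$, and all vertices outside a set of volume $\eps m$ are \emph{good}. Here $v$ is good if $B_{2k+2}(v)$ induces a tree and has volume at most $M$.
\end{enumerate}

\subsection{A barrier for the Bethe functional}
For $z\in(0,1)^V$, let
\[
\cR_F(y,z)=\cB_F(y)-\cB_F(z)-\langle\nabla\cB_F(z),y-z\rangle .
\]
Although $\cB_F$ need not be concave, the sparsity of small sets controls this remainder.

\begin{lemma}\label{lem:remainder}
We always have $\cR_F(y,z)\le Cm\|y-z\|$. For every $\eta>0$ there is $\tau(\eta)>0$ such that whp, for all $F,y,z$ with $\|y-z\|\le\tau(\eta)$,
\[
\cR_F(y,z)\le\eta m\|y-z\|+o(m).
\]
\end{lemma}

\begin{proof}
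Put $\Delta_v=|y_v-z_v|$ and $D_v=D(y_v\|z_v)$. By \eqref{eq:Jbound},
\[
\cR_F(y,z)\le\sum_{uv\in E}\min\{C\Delta_u\Delta_v,D_u,D_v\}-\sum_vD_v ,
\]
which gives the first claim. For $\zeta>0$, let $S=\{v:\Delta_v>\zeta\}$, so that $\vol(S)\le2m\|\Delta\|/\zeta$. The edges not inside $S$ contribute at most $2C\zeta m\|\Delta\|$. With $S_t=\{v\in S:D_v>t\}$, the remaining terms total at most
\[
\int_0^C\big(e(S_t)-|S_t|\big)\,dt\le C\eta'\vol(S)+o(m),
\]
by Lemma~\ref{lem:sparse} with parameter $\eta'$, provided $\|\Delta\|/\zeta$ is small. Choose $\zeta$, then $\eta'$, and then $\tau$ small.
\end{proof}

Part (2) of the next lemma is analogous to Koehler's result on the largest belief propagation fixed point of an Ising ferromagnet \cite{Koehler}.

\begin{lemma}\label{lem:gradient}
Fix $b\in[0,b_0]$ and $\eps>0$. For all large $r$, whp the following hold for every $F$.
\begin{enumerate}
\item There are $\err_v\ge0$ with $\sum_v\err_v\le\eps m$ such that $\partial_v\cB_F(x^{b,r})\ge bd_v-\err_v$ and $|\partial_v\cB_F(x^+)|\le\err_v$.
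\item $\cB_F(x)\le B+\eps m$ for all $x\ge x^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eps_{uv}=\min\{1,|h^{b,r+1}_{u\to v}-h^{b,r}_{u\to v}|+|h^{b,r+1}_{v\to u}-h^{b,r}_{v\to u}|\}$. The messages converge on the Galton--Watson tree, so whp $m^{-1}\sum_{uv}\eps_{uv}$ is as small as we wish when $r$ is large. We have
\[
\s^{-1}(x_u^{b,r})=h^{b,r+1}_{u\to v}+\phi(h^{b,r}_{v\to u}).
\]
By the bi-Lipschitz property of \eqref{eq:pair}, it follows that $\partial_2J(x_u^{b,r},x_v^{b,r})=\phi(h^{b,r}_{u\to v})+O(\eps_{uv})$. The derivative of $D(\cdot\|1/q)$ is $\s^{-1}$, so
\[
\partial_v\cB_F(x^{b,r})=bd_v+\sum_{u:\,uv\in E\setminus F}\big(\phi(h^{0,r}_{u\to v})-\phi(h^{b,r}_{u\to v})\big)+O\Big(\sum_{u\sim v}\eps_{uv}\Big).
\]
The middle sum is nonnegative and vanishes for $b=0$. This proves (1). For $b=0$, tangency also gives $|J-T_{uv}|(x_u^+,x_v^+)=O(\eps_{uv})$, and hence $\cB_F(x^+)\le B+\eps m$.

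For (2), take $k,M$ from (L3), and take $r\ge k$ so large that $\sum_v\err_v\le\eps m/M$. Let $\hat x$ maximize $\cB_F$ over $\{x\ge x^+\}$. Since $D(\cdot\|1/q)$ has infinite slope at $1$, every $\hat x_v<1$. Put $g=\nabla\cB_F(\hat x)$. If $\hat x_v>x_v^+$, then $g_v=0$. Otherwise $\partial_v\cB_F(x^+)\le g_v\le0$ by supermodularity. In both cases $|g_v|\le\err_v$.

For $uv\in F$, let $(\hat h_{u\to v},\hat h_{v\to u})$ correspond to $(\hat x_u,\hat x_v)$ under \eqref{eq:pair}. On the other edges let $\hat h=h^{0,r}$. The definition of $g$ gives
\[
\s^{-1}(\hat x_v)=\sum_{u\sim v}\phi(\hat h_{u\to v})-g_v,\qquad\hat h_{u\to v}=\sum_{u'\sim u,\,u'\ne v}\phi(\hat h_{u'\to u})-g_u\quad(uv\in F).
\]
Iterate these identities $k$ times, using $0\le\phi'\le1$ and $h^{0,r}\le h^{0,j}$ for $j\le k$. For good $v$ this yields $\hat x_v\le x_v^{0,k}+\sum_{u\in B_k(v)}|g_u|$. The good vertices within distance $k$ of any $u$ have volume at most $M$. So (L3) gives $\|\hat x-x^+\|\le2\eps$. By (1) and the first claim of Lemma~\ref{lem:remainder}, $\cB_F(\hat x)\le B+C\eps m$. Rescaling $\eps$ proves (2).
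\end{proof}

Fix $\delta>0$ with $4\delta\le\min\{\vartheta,\tau(b_0)\}$ and $b_*:=\delta/(8C_1)\le b_0$. Put $c_0=b_*\delta/4$.

\begin{lemma}\label{lem:barrier}
For every $\eps>0$ and all large $r$, whp, for all $F$ and all $x$ with $\Phi(x)\le4\delta$,
\[
\cB_F(x)\le B+\eps m-c_0m\,\mathbf 1\{\Phi(x)\ge\delta/2\}.
\]
\end{lemma}

\begin{proof}
We raise $x$ to $x\vee x^+$ in small steps. Choose an integer $j_*$ with $b_0/j_*\le\min\{b_*,\tau(\eps)/C_1\}$. For $0\le j\le j_*$, let $b_j=b_0(1-j/j_*)$, $z^j=x^{b_j,r}$ and $y^j=x\vee z^j$. Put $y^{-1}=x$ and $\Delta_j=\|y^j-y^{j-1}\|$. Then $\sum_j\Delta_j=\Phi(x)$, so $\Delta_0\le\tau(b_0)$. By (L2), $\Delta_j\le C_1b_0/j_*\le\tau(\eps)$ for $j\ge1$.

Note that $\|z^j-y^{j-1}\wedge z^j\|=\Delta_j$. Supermodularity and Lemma~\ref{lem:gradient}(1), with error $\eps/(j_*+1)$, give
\begin{align*}
\cB_F(y^{j-1})-\cB_F(y^j)&\le\cB_F(y^{j-1}\wedge z^j)-\cB_F(z^j)\\
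&\le-2mb_j\Delta_j+\frac{\eps m}{j_*+1}+\cR_F(y^{j-1}\wedge z^j,z^j).
\end{align*}
By Lemma~\ref{lem:remainder}, the remainder is at most $b_0m\Delta_0+o(m)$ for $j=0$, and at most $\eps m\Delta_j+o(m)$ otherwise. Sum over $j$ and apply Lemma~\ref{lem:gradient}(2) to $y^{j_*}=x\vee x^+$. This gives
\[
\cB_F(x)\le B+4\eps m-m\sum_jb_j\Delta_j .
\]
The indices with $b_j<b_*$ contribute at most $C_1(b_*+b_0/j_*)\le\delta/4$ to $\sum_j\Delta_j$. So if $\Phi(x)\ge\delta/2$, then $\sum_jb_j\Delta_j\ge c_0$. Rescale $\eps$.
\end{proof}

\subsection{From the Bethe functional to the spin weights}
We compute first moments conditionally on the local structure of the graph, in the manner of Bordenave and Caputo \cite{BC}.

Suppose two sets of $j$ half-edges, with fixed spins of means $z$ and $z'$, are matched to each other uniformly. Then
\begin{equation}\label{eq:matching}
\E\prod_{\text{pairs}}\psi\le(2j+1)^{C}e^{jJ(z,z')}.
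\end{equation}
The same bound holds, with $z'=z$, for a uniform perfect matching of $2j$ half-edges. To see this, draw $j$ independent pairs from $z\otimes z'$ and condition on the spin totals. This event has probability at least $(2j+1)^{-2}$, and before conditioning each empirical law $\mu$ has probability at most $e^{-jD(\mu\|z\otimes z')}$. In the perfect matching case, symmetrize $\mu$ using the convexity of $D$.

Let $K$ and $R>r+1$ be large constants. Split $V$ deterministically into parts $V_1,\dots,V_K$ of volume at most $3m/K$. For $0\le j\le K$, let $F_j$ be the set of edges inside $V_1\cup\dots\cup V_j$. Call $F$ \emph{admissible} if $F_j\subseteq F\subseteq F_{j+1}$ for some $j$. In that case $W_F=e^{O(m/K)}W_{F_j}$.

The \emph{$0$-type} of a vertex records its degree and its part. Its \emph{$(k+1)$-type} records its $k$-type and, for each of its half-edges in order, the $k$-type of the vertex at the other end. By \eqref{eq:maxdeg}, there are at most $\log m$ possible $R$-types. By induction, $h^{0,j}_{u\to v}$ is a function of the $j$-types of $u$ and $v$. (In a multigraph, messages are indexed by half-edges.) So $x_v^+$ is a function of the $(r+1)$-type of $v$. Let $P_k$ average a vector over each $k$-type. These are nested orthogonal projections for the weights $d_v/(2m)$.

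\begin{lemma}\label{lem:annealed}
Whp, for all $0\le j\le K$, all $r<k<R$ and every possible value $y$ of $P_{k+1}\sigma$,
\[
\log W_{F_j}(\sigma:P_{k+1}\sigma=y)\le\cB_{F_j}(P_ky)+Cm\|y-P_ky\|+o(m).
\]
\end{lemma}

\begin{proof}
Condition on all $(k+1)$-types. Each half-edge then has a known label $(i,i')$, giving the $k$-types of its own vertex and of its partner's vertex. Any matching that pairs labels $(i,i')$ with labels $(i',i)$ reproduces the given types, by induction on the level. So the conditional law is uniform on these matchings. It is a product of uniform matchings, one for each unordered pair $\{i,i'\}$.

The label of an edge determines whether it lies in $F_j$, and it determines $\chi_{uv}$. If $P_{k+1}\sigma=y$, the mean spin on the half-edges with a given label is the mean of $y$ over them. The vector $P_ky$ is constant on these half-edges. Apply \eqref{eq:matching} to the labels in $F_j$; for the other labels the weight does not depend on the matching. Since $J$ and $T_{uv}$ are Lipschitz, replacing $y$ by $P_ky$ changes the exponent by at most $Cm\|y-P_ky\|$. Moreover,
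\[
\rho^{\otimes V}(P_k\sigma=P_ky)\le\exp\Big(-\sum_vD((P_ky)_v\|1/q)\Big).
\]
This proves the bound for the conditional expectation of the weight, as the polynomial factors total $m^{O(\log^2m)}$. There are $m^{O(\log m)}$ values of $y$, so Markov's inequality and a union bound finish the proof.
\end{proof}

Define an inner region and a shell of spin configurations by
\[
A=\{\sigma:\Phi(P_R\sigma)<\delta\},\qquad\Sigma=\{\sigma:\delta\le\Phi(P_R\sigma)\le3\delta\}.
\]

\begin{lemma}\label{lem:shell}
There are $c_2>0$ and constants $r,K,R$ such that whp $W_F(\Sigma)\le e^{B-c_2m}$ for every admissible $F$.
\end{lemma}

\begin{proof}
Let $\eps>0$, take $r$ large as in Lemma~\ref{lem:barrier}, and take $K\ge1/\eps$ and $R>r+1+\eps^{-2}$. By orthogonality and Cauchy--Schwarz, each $\sigma$ has a level $r<k<R$ with $\|P_{k+1}\sigma-P_k\sigma\|\le\eps$. Since $P_kx^+=x^+$, Jensen's inequality gives
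\[
\|x^+\|-\|\sigma\|\le\Phi(P_k\sigma)\le\Phi(P_R\sigma).
\]
Sum Lemma~\ref{lem:annealed} over $k$ and $y$, and apply Lemma~\ref{lem:barrier}. We obtain
\begin{align}
W_F\big(\Phi(P_R\sigma)\le4\delta\big)&\le e^{B+C\eps m},\label{eq:ball}\\
W_F\big(\sigma\in\Sigma,\ \|x^+\|-\|\sigma\|\ge\delta/2\big)&\le e^{B-c_0m+C\eps m}.\label{eq:low}
\end{align}

Any other $\sigma\in\Sigma$ has $\|(P_R\sigma-x^+)_+\|>\delta/2$. So $\sum_{v\in U}d_v(\sigma_v-x_v^+)>\delta m$ for some union $U$ of $R$-types, and there are at most $2^{\log m}$ such unions. Now take $k,M$ from (L3) with error $\delta/8$; we may assume $r\ge k$. By greedy coloring, split the good vertices into $Q=Q(\delta,M)$ groups so that, in each group, the balls $B_{k+1}(v)$ are disjoint and have total volume at most $\delta m$. By (L3), some group $I$ satisfies
\begin{equation}\label{eq:excess}
\sum_{v\in U\cap I}d_v(\sigma_v-x_v^{0,k})>\frac{\delta m}{2Q}.
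\end{equation}

Fix $U$ and $I$, and condition $W_F$ on the spins outside $\bigcup_{v\in I}B_k(v)$. The spins on $I$ become independent. By monotonicity of the tree recursion, $\sigma_v$ has conditional mean at most $x_v^{0,k}$. By Hoeffding's inequality, \eqref{eq:excess} has conditional probability at most $e^{-c_1m}$, where $c_1=\delta^2/(4Q^2M)$. Every configuration that agrees with a member of $\Sigma$ outside these balls has $\Phi(P_R\sigma)\le4\delta$. By \eqref{eq:ball}, the part of $\Sigma$ not covered by \eqref{eq:low} therefore has weight at most $Q2^{\log m}e^{B-c_1m+C\eps m}$.

The constants $c_0,c_1,C$ do not depend on $\eps,r,K,R$. Taking $\eps$ small completes the proof.
\end{proof}

We fix these constants from now on. The next lemma is a localized form of the Bethe lower bound for attractive models \cite{Ruozzi}. It is proved by restoring the edges one at a time.

\begin{lemma}\label{lem:inside}
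Whp, $W(A)\ge e^{B-o(m)}$.
\end{lemma}

\begin{proof}
Since $e^{-B}W_\emptyset$ is a product measure with means $x^+$, Chebyshev's inequality gives $W_\emptyset(A)\ge e^B/2$. Add the edges one at a time through admissible sets, and consider the step from $F$ to $F'=F\cup\{uv\}$.

Suppose the vertices within distance $r$ of $\{u,v\}$ induce a tree. Fix the spins at distance at least $r$, and remove the factor of the edge $uv$. Then $\sigma_u$ and $\sigma_v$ are independent. By monotonicity of the recursion, their means satisfy $z\le z_0:=\s(h^{0,r}_{u\to v})$ and $z'\le z_0':=\s(h^{0,r}_{v\to u})$. The ratio of the $W_{F'}$-weight to the $W_F$-weight of this boundary condition is $\psi(z,z')/\chi_{uv}(z,z')$. This ratio is at least one, because
\[
\psi(z,z')\psi(z_0,z_0')-\psi(z,z_0')\psi(z_0,z')=\frac{\ps q^2}{q-1}(z-z_0)(z'-z_0')\ge0 .
\]
Sum over the boundary conditions compatible with $A$. The free spins have volume $o(m)$, so $W_{F'}(A\cup\Sigma)\ge W_F(A)$. By Lemma~\ref{lem:shell},
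\[
W_{F'}(A)\ge W_F(A)-e^{B-c_2m}.
\]
For the $o(m)$ remaining edges, use $W_{F'}(A)\ge W_F(A)/C$. Altogether, $W(A)\ge e^{B-o(m)}-me^{B-c_2m}$.
\end{proof}

\subsection{The two traps}
We return to edge configurations through the joint weight
\[
W(\sigma,\omega)=\ber_E(\omega)\prod_v\rho(\sigma_v)\prod_{uv\in\omega}\frac{\mathbf 1\{\sigma_u=\sigma_v\}}{\rho(\sigma_u)} .
\]
Its spin marginal is $W(\sigma)$. In its edge marginal $W(\omega)$, a cluster with $j$ independent cycles contributes the factor $q^{j-1}+(q/(q-1))^{j-1}$. This factor equals $1$ for a tree, and otherwise lies in $[q^{j-1},q^j]$. The random-cluster measure is proportional to $\wgt(\omega)=\ber_E(\omega)q^{|\omega|-n+c(\omega)}$, in which the same cluster contributes $q^j$. By Lemma~\ref{lem:cycles}, whp every $\omega$ has $o(m)$ clusters that contain a cycle. Hence, as in \cite{BBC},
\begin{equation}\label{eq:compare}
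W(\omega)\le\wgt(\omega)\le e^{o(m)}W(\omega)\qquad\text{for all }\omega .
\end{equation}
Given $\omega$, the clusters receive independent spins. Each has spin $1$ with probability at least $1/q$, with equality for trees.

Let $L$ be a large constant, and call a cluster \emph{small} if it has at most $L$ vertices. Put $y_v(\omega)=1/q$ if the cluster of $v$ is small, and $y_v(\omega)=1$ otherwise. Then $y$ is increasing, and changing one edge changes it by $o(1)$ in norm. Small clusters containing a cycle have total volume $o(m)$. If $I$ is a union of small tree clusters, the sum of the spins in $I$ of any one type has conditional variance at most $Ln$. So, uniformly in $\omega$ and $I$,
\begin{equation}\label{eq:cheb}
\E\big[\,\|P_R(\mathbf 1_I(\sigma-1/q))\|\ \big|\ \omega\big]=o(1).
\end{equation}
There are at most $n/L$ large clusters. Requiring all of them to have spin $1$, we deduce that for some $\eta_n\to0$ and every $\omega$,
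\begin{equation}\label{eq:recolor}
\P\big(\|P_R\sigma-P_Ry(\omega)\|\le\eta_n\ \big|\ \omega\big)\ge\tfrac12q^{-n/L}.
\end{equation}
The statements \eqref{eq:compare}--\eqref{eq:recolor} hold at $p$ as well as at $p_0$.

\begin{proof}[Proof of Proposition~\ref{prop:traps}]
\emph{The ordered trap.} Let $\cA^+=\{\omega:\Phi(P_Ry(\omega))\le2\delta\}$. On $\partial\cA^+$ we have $\Phi(P_Ry)=2\delta-o(1)$. By \eqref{eq:compare}, \eqref{eq:recolor} and Lemma~\ref{lem:shell},
\begin{equation}\label{eq:plusboundary}
\wgt(\partial\cA^+)\le e^{o(m)}q^{n/L}W(\Sigma)\le e^{B-c_2m/2}
\end{equation}
for large $L$.

To bound $\wgt(\cA^+)$ from below, fix $\omega\notin\cA^+$. Split its small tree clusters into $Q'=Q'(\delta)$ groups, each of volume at most $\delta m$. The function $\Phi$ is decreasing and $1$-Lipschitz. So if $\sigma\in A$, then some group $I$ satisfies $\|P_R(\mathbf 1_I(\sigma-1/q))\|\ge\delta/(2Q')$. This event depends only on the spins in $I$, and by \eqref{eq:cheb} it has conditional probability $o(1)$. It is conditionally independent of the event that $\sigma$ agrees outside $I$ with a member of $A$. The latter event is contained in $A\cup\Sigma$. Summing over $I$ and $\omega$, and using Lemmas~\ref{lem:shell} and~\ref{lem:inside}, we get
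\[
W(\sigma\in A,\ \omega\notin\cA^+)\le o(1)\,W(A\cup\Sigma)=o(W(A)).
\]
Thus $\wgt(\cA^+)\ge W(A)/2\ge e^{B-o(m)}$. Together with \eqref{eq:plusboundary}, this shows that $\cA^+$ is a $(c_2/3)$-trap at $p_0$. By (L1), every $\omega\in\cA^+$ satisfies $\|y(\omega)\|\ge\|x^+\|-2\delta\ge1/q+\vartheta/2$.

\emph{The disordered trap.} We now work at $p$, where $\ps\gamma<1$. For a small $\delta'\in(0,\vartheta/2)$, let $\cA^-=\{\omega:\|y(\omega)\|\le1/q+\delta'\}$. This event is decreasing and disjoint from $\cA^+$. Percolation of density $\ps$ is subcritical on the limiting tree. So for large $L$, local convergence gives $\wgt(\cA^-)\ge\ber_E(\cA^-)\ge1/2$ whp.

Normalize the spins as $s_v=(q\sigma_v-1)/\sqrt{q-1}$. Let $z>1/q$, and put $u=(qz-1)/\sqrt{q-1}$. Under $\rho$, the function $\log\E e^{ts_v}$ equals $t^2/2+O(t^3)$ near zero and is at most $Ct^2$ everywhere. Apply a Chernoff bound to $\sum_vd_vs_v$ with parameter $u/(1+\gamma)$. By the uniform integrability in \eqref{eq:ui},
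\[
\limsup_n\frac1m\log\rho^{\otimes V}(\|\sigma\|\ge z)\le-\frac{u^2}{1+\gamma}+o(u^2)\qquad\text{as }u\to0.
\]
Next, $\mu_*=\psi\cdot(\rho\otimes\rho)$ is a probability measure under which the sum of the two normalized spins has mean $0$ and variance $2+2\ps$. Use the variational formula for relative entropy, with $u/(1+\ps)$ times this sum as the test function. For every coupling $\mu$ of $z$ with itself, it gives $D(\mu\|\mu_*)\ge u^2/(1+\ps)-O(u^3)$. Hence
\[
J(z,z)=2D(z\|1/q)-\min_\mu D(\mu\|\mu_*)\le\frac{\ps\,u^2}{1+\ps}+O(u^3).
\]
The condition $\ps\gamma<1$ is equivalent to $\ps/(1+\ps)<1/(1+\gamma)$. By \eqref{eq:matching} and Markov's inequality, for small $\delta'$ there is therefore $c_3>0$, independent of $L$, such that whp
\[
W\big(\sigma:\|\sigma\|=1/q+\delta'+o(1)\big)\le e^{-c_3m}.
\]
By \eqref{eq:compare} and \eqref{eq:recolor}, $\wgt(\partial\cA^-)\le e^{o(m)}q^{n/L}e^{-c_3m}$. Taking $L$ large enough for both constructions, we find that $\cA^-$ is a $(c_3/2)$-trap at $p$.
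\end{proof}

\begin{thebibliography}{99}

\bibitem{BBC} F. Bencs, M. Borb\'enyi and P. Csikv\'ari. Random cluster model on regular graphs. \emph{Comm. Math. Phys.} 399, 2023.

\bibitem{BGG} A. Blanca, A. Galanis, L. A. Goldberg, D. \v Stefankovi\v c, E. Vigoda and K. Yang. Sampling in uniqueness from the Potts and random-cluster models on random regular graphs. \emph{SIAM J. Discrete Math.} 34, 2020.

\bibitem{BG21} A. Blanca and R. Gheissari. Random-cluster dynamics on random regular graphs in tree uniqueness. \emph{Comm. Math. Phys.} 386, 2021.

\bibitem{BG23} A. Blanca and R. Gheissari. Sampling from Potts on random graphs of unbounded degree via random-cluster dynamics. \emph{Ann. Appl. Probab.} 33(6B):4997--5049, 2023. arXiv:2107.10246.

\bibitem{BGPZlow} A. Blanca, R. Gheissari, H. Park and X. Zhang. Uniqueness and mixing in the low-temperature random-cluster model on trees and random graphs. arXiv:2604.20693.

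\bibitem{BGPZ} A. Blanca, R. Gheissari, H. Park and X. Zhang. Rapid mixing of Potts Glauber dynamics throughout uniqueness. arXiv:2610.42059.

\bibitem{BC} C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. \emph{Probab. Theory Related Fields} 163, 2015.

\bibitem{CH} V. H. Can and R. van der Hofstad. Random cluster models on random graphs. arXiv:2503.17636.

\bibitem{CGG} Z. Chen, A. Galanis, L. A. Goldberg, X. Mifsud, P. Smolarova and X. Zhang. Fast mixing for low-temperature Potts models via Poisson trees. arXiv:2607.29495.

\bibitem{COGG} A. Coja-Oghlan, A. Galanis, L. A. Goldberg, J. B. Ravelomanana, D. \v Stefankovi\v c and E. Vigoda. Metastability of the Potts ferromagnet on random regular graphs. \emph{Comm. Math. Phys.} 401, 2023.

\bibitem{GGS} A. Galanis, L. A. Goldberg and P. Smolarova. Low-temperature sampling on sparse random graphs. \emph{ICALP}, 2025. arXiv:2502.08328.

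\bibitem{GS} S. Ganguly and I. Seo. Information percolation and cutoff for the random-cluster model. \emph{Random Structures Algorithms} 57, 2020.

\bibitem{Grimmett} G. Grimmett. \emph{The Random-Cluster Model}. Springer, 2006.

\bibitem{Haggstrom} O. H\"aggstr\"om. The random-cluster model on a homogeneous tree. \emph{Probab. Theory Related Fields} 104, 1996.

\bibitem{vdH} R. van der Hofstad. \emph{Random Graphs and Complex Networks}, Volume 2. Cambridge University Press, 2024.

\bibitem{HLT} J. Holm, K. de Lichtenberg and M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. \emph{J. ACM} 48, 2001.

\bibitem{Janson} S. Janson. The probability that a random multigraph is simple. \emph{Combin. Probab. Comput.} 18, 2009.

\bibitem{Koehler} F. Koehler. Fast convergence of belief propagation to global optima: beyond correlation decay. \emph{NeurIPS}, 2019.

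\bibitem{Li} Z. Li. Near linear mixing of random-cluster Glauber dynamics on random regular graphs. arXiv:2611.05794.

\bibitem{LS} E. Lubetzky and A. Sly. Cutoff for the Ising model on the lattice. \emph{Invent. Math.} 191, 2013.

\bibitem{Ruozzi} N. Ruozzi. The Bethe partition function of log-supermodular graphical models. \emph{NeurIPS}, 2012.

\bibitem{WJ} A. Weller and T. Jebara. Bethe bounds and approximating the global optimum. \emph{AISTATS}, 2013.

\end{thebibliography}

\end{document}
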